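\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Varhat}{\widehat{\mathbb{V}}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Ehat}{\widehat{E}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\spannorm}[1]{\Vert #1\Vert_{\textnormal{span}}}
\newcommand{\infnorm}[1]{\Vert #1\Vert_{\infty}}
\newcommand{\clip}{\mathrm{clip}}
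\newcommand{\Explore}{\texttt{Explore}}

\title{Average-Reward MDPs without a Simulator:\\ Optimal Sample Complexity from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a learner must interact with an unknown average-reward Markov decision process (MDP) to find an $\varepsilon$-optimal policy when it has one trajectory, no resets, and no generative model. For communicating MDPs with diameter $D$, the best known bound is $\Otilde(SAD^2/\varepsilon^2)$ for small $\varepsilon$. A generative model allows $\Otilde(SAH/\varepsilon^2)$, where $H\le D$ is the span of the optimal bias. We show that the single-trajectory sample complexity is
\[
\widetilde{\Theta}\Big(SA\,\frac{H+1}{\varepsilon^2}+SAD\Big).
\]
Giving up the simulator therefore costs only an additive term that does not depend on $\varepsilon$, and the diameter-based rate is $\widetilde\Theta(SAD/\varepsilon^2)$ with or without one. Our algorithm runs in polynomial time, knows neither $H$ nor $D$, covers all $\varepsilon\in(0,1]$, and decides for itself when to stop. We also give guarantees for weakly communicating and for discounted MDPs. The main ingredient is a reward-independent exploration procedure that, for any $N\ge\widetilde\Omega(D)$, gathers in $\Otilde(SAN)$ steps a dataset that can replace $N$ simulator samples per state-action pair. In particular it visits all pairs of an unknown communicating MDP in $\Otilde(SAD)$ steps.
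\end{abstract}

\section{Introduction}

The average-reward criterion is the standard objective for reinforcement learning (RL) in systems that operate indefinitely. Its most basic statistical question is how much data is needed to find a policy whose long-run reward rate is within $\varepsilon$ of the best. When the data come from a generative model, which returns a fresh transition from any requested state-action pair, the answer is now known. \citet{zurek2024plugin} showed that solving an estimated model attains the optimal rate $\Otilde(SAD/\varepsilon^2)$ without knowing the diameter $D$. Later work reached $\Otilde(SA(H+1)/\varepsilon^2)$ without knowing the optimal bias span $H$ \citep{zurek2025agnostic}.

A system that runs indefinitely usually cannot be placed in a state of the learner's choosing. To sample a pair, the learner has to travel to it under dynamics that it does not yet know. Each sample may then cost $D$ steps, and the best available guarantee pays this factor in full: it is $\Otilde(SAD^2/\varepsilon^2)$ for small $\varepsilon$ \citep{tuynman2024}. The same work shows that no bound in terms of $S,A,H$ and $\varepsilon$ alone is possible. This leaves open how much of the generative-model theory survives on a real trajectory.

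We show that the optimal rates survive. We give an algorithm that follows one trajectory, stops after
\[
\Otilde\Big(SA\,\frac{H+1}{\varepsilon^2}+SAD\Big)
\]
steps, and returns a deterministic policy that is $\varepsilon$-optimal from every state. It uses no knowledge of $H$ or $D$. The first term is the optimal generative-model rate, and the second is the time needed merely to try every action in every state once. We prove that both terms are necessary.

Two obstacles have to be overcome. First, uniform coverage really does cost a factor of $D$, so we work with a weaker notion of coverage and show that it is statistically just as good. Second, navigation has to be learned in $\Otilde(SAD)$ steps, which can be far too few to estimate the transition kernel. We do this with a navigation potential that only increases, and we show that its increments over every time scale vary little along the trajectory. They can therefore be estimated from few fresh samples.

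\subsection{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Access & Sample Complexity & Reference & Type\\ \midrule
Generative model & $SA\frac{D}{\varepsilon^2}$ & \citet{zurek2024plugin} & Upper\\
Generative model & $SA\frac{H+1}{\varepsilon^2}$ & \citet{zurek2025agnostic} & Upper\\ \midrule
Single trajectory & $SA\frac{D^2}{\varepsilon^2}$ (leading term) & \citet{tuynman2024} & Upper\\ \midrule
Single trajectory & $SA\frac{H+1}{\varepsilon^2}+SAD$ & Our Theorem \ref{thm:main} & Upper\\
Single trajectory & $SA\frac{H}{\varepsilon^2}+SAD$ & Our Theorem \ref{thm:lower} & Lower\\ \bottomrule
\end{tabular}
\caption{\textbf{Bounds for finding an $\varepsilon$-optimal policy in a communicating average-reward MDP}, omitting logarithmic factors. Here $H\le D$. None of the upper bounds uses prior knowledge of $H$ or $D$.}
\label{table:amdp}
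\end{table}

Table \ref{table:amdp} collects the closest results. With a generative model, the lower bound is due to \citet{wang2022}. It was matched with knowledge of $H$ by \citet{zurek2024span} and without it by \citet{zurek2025agnostic}. Recent work sharpens the logarithmic factors \citep{zurek2026bracketing} and gives model-free algorithms \citep{zurek2026sharpness,modelfree2026}. All of these methods sample every pair on demand.

The single-trajectory problem that we solve was studied by \citet{tuynman2024}. Their algorithm gathers a uniform dataset with the method of \citet{tarbouriech2021}, which collects $b$ prescribed samples in $\Otilde(bD+D^{3/2}S^2A)$ steps. \citet{lee2026} learn from the trajectory of a behavior policy, with bounds that involve its cover and hitting times. For discounted MDPs, \citet{almarjani2021} give instance-dependent guarantees as the failure probability tends to zero.

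Regret minimization also uses one trajectory \citep{jaksch2010}, and regret $\Otilde(\sqrt{HSAT})$ is attainable up to lower-order terms superlinear in $S$ \citep{boone2024,zamir2026}. In the average-reward setting, however, low regret supplies neither a good stationary policy nor a stopping rule \citep{tuynman2024}. Our lower bound makes the difference quantitative, since regret bounds need not depend on $D$.

We use several existing ideas. Raising a potential at the current state and acting greedily is the principle of real-time search, which explores deterministic environments in $O(SAD)$ steps \citep{korf1990,koenig1993}. Inverse visit counts serve as exploration rewards or design criteria in episodic RL \citep{menard2021,li2024}. Estimating differences of value functions goes back to \citet{sidford2018}, and a dyadic schedule for such differences appears, with a generative model, in \citet{modelfree2026}. Our planning step combines monotone variance bonuses \citep{zhang2021}, span truncation \citep{fruit2018,zurek2025agnostic}, and the leave-one-out argument of \citet{agarwal2020}. The main technical contribution here is the analysis of exploration in Appendix \ref{app:explore}.

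\section{Problem Setup}

An MDP consists of a set $\S$ of $S$ states, a set $\A$ of $A$ actions, a transition kernel $P$, and rewards $r:\S\times\A\to[0,1]$. We write $z=(s,a)$ for a state-action pair and $P_z$ for its next-state distribution. Policies are stationary. For $x\in\R^\S$ let $\spannorm{x}=\max_s x(s)-\min_s x(s)$.

The learner knows $\S$, $\A$ and $r$, but not $P$. It starts in an arbitrary state $s_0$. At time $t$ it picks an action $a_t$ and moves to $s_{t+1}\sim P_{(s_t,a_t)}$. It has no other access to $P$, and its sample complexity is the number of steps it takes.

\textbf{Discounted reward criterion~~} For $\gamma\in(0,1)$ let $V^\pi_\gamma(s)=\E^\pi_s\sum_{t\ge0}\gamma^tr(s_t,a_t)$ and $V^\star_\gamma=\max_\pi V^\pi_\gamma$. We write $\Gamma=1/(1-\gamma)$.

\textbf{Average-reward criterion~~} The gain of $\pi$ is $\rho^\pi(s)=\lim_{T}\frac1T\E^\pi_s\sum_{t<T}r(s_t,a_t)$. An MDP is \emph{weakly communicating} if it has a closed set $\Cl$ of mutually reachable states and all other states are transient under every policy. It is \emph{communicating} if $\Cl=\S$. In both cases the optimal gain is a constant $\rho^\star$, and $\pi$ is \emph{$\varepsilon$-optimal} if $\rho^\pi(s)\ge\rho^\star-\varepsilon$ for all $s$. Let $h^\star$ be the bias of a Blackwell-optimal policy \citep{puterman1994}, and set
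\[
H=\spannorm{h^\star},\qquad D=\max\Big\{1,\ \max_{s\in\S,\,s'\in\Cl}\ \min_\pi\ \E^\pi_s\big[\inf\{t\ge0:s_t=s'\}\big]\Big\}.
\]
For a communicating MDP, $D$ is the diameter and $H\le D$ \citep{bartlett2009}. For a weakly communicating MDP, $\spannorm{V^\star_\gamma}\le2H$ for every $\gamma$ \citep[Lemma 2]{wei2020}.

Throughout, $\delta\in(0,\frac12]$, and $c,C,C_0$ denote positive absolute constants. The values of $c$ and $C$ may change between occurrences. The notation $\Otilde$ hides logarithms of the problem parameters and of $1/\delta$.

\section{Main Results}
\label{sec:main}

Our method has two parts. Algorithm \ref{alg:explore} explores without looking at the rewards. Algorithm \ref{alg:main} calls it to build an empirical model, plans in that model, and tests whether it can stop.

\paragraph{Exploration.} Given an integer $N\ge1$, let $\ell$ be the smallest integer with $\ell\ge10$ and $2^\ell\ge C_0SAN\ell^{12}$, and set
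\[
T=2^\ell,\qquad \beta=140\ell^3,\qquad L=4\ell,\qquad X=\{1,2,4,\dots,T\}.
\]
The procedure maintains integer vectors $0=J_0\le J_1\le\cdots$ indexed by states. A \emph{block} of level $j$ is an interval $B=[i2^j,(i+1)2^j)\subseteq[0,T)$, and its \emph{increment} is $\Delta_B=J_{(i+1)2^j}-J_{i2^j}$. The binary expansion of $t<T$ splits $[0,t)$ into at most $\ell$ blocks of decreasing levels. We call these blocks \emph{active} at time $t$ and denote their set by $\B_t$. Thus $J_t=\sum_{B\in\B_t}\Delta_B$.

We estimate $P_z\Delta_B$ using only transitions that start after $B$ has ended. Fix $B\in\B_t$ and $z=(s,a)$, and let $s'_1,\dots,s'_n$ be the next states of all such transitions from $z$ observed by time $t$. For $x\in X$ put $f=\min\{\Delta_B,x\}$ and
\begin{align}
Y_{B,t}(z,x)=\frac1n\sum_{i=1}^n\Big(f(s'_i)-\frac{(f(s'_i)-f(s))^2}{\beta x}\Big)-\frac{\beta xL}{n}. \label{eq:Y}
\end{align}
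Let $y_{B,t}(z)=\max\{0,\max_{x\in X}Y_{B,t}(z,x)\}$, with $y_{B,t}(z)=0$ if $n=0$.

\begin{algorithm}[h]
\caption{$\Explore(N)$}\label{alg:explore}
\begin{algorithmic}[1]
\State Reset the clock and all statistics, and set $J_0=0$
\For{$t=0,\dots,T-1$}
\State Let $n_t(z)$ be the number of times that $z$ has been played in this call
\State For each $a$, set $q_t(a)=2-\frac{N}{n_t(s_t,a)+1}+\sum_{B\in\B_t}y_{B,t}(s_t,a)$; choose $a_t\in\arg\min_a q_t(a)$
\State Set $J_{t+1}(s_t)=\max\{J_t(s_t),\lfloor q_t(a_t)\rfloor\}$ and $J_{t+1}(s)=J_t(s)$ for $s\ne s_t$
\State If $J_{t+1}(s_t)>2N$, halt; otherwise play $a_t$ and observe $s_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Planning.} Suppose $\Phat_z$ is the empirical distribution of $m(z)\ge1$ samples, and let $\Varhat_z[w]$ be the variance of $w$ under $\Phat_z$. For parameters $K,\Lambda\ge1$ define
\begin{gather*}
\clip^-(V)=\min\{V,\ \min_sV(s)+K\},\qquad \clip^+(V)=\max\{V,\ \max_sV(s)-K\},\\
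\Ehat^\pm_z(w)=\Phat_zw\pm\Big(\frac{\Varhat_z[w]}{2K}+\frac{8K\Lambda}{m(z)}\Big),\qquad
F^\pm(V)(s)=\max_a\Big\{r(s,a)+\gamma\Ehat^\pm_{(s,a)}\big(\clip^\pm(V)\big)\Big\}.
\end{gather*}
Both $F^\pm$ are $\gamma$-contractions (Appendix \ref{app:plan}). Let $V^\pm_K$ be their fixed points, and let $\pihat_K$ be a deterministic policy attaining the maximum in $F^-(V_K^-)$.

\begin{algorithm}[h]
\caption{Learning from a single trajectory}\label{alg:main}
\begin{algorithmic}[1]
\Require Accuracy $\varepsilon$, failure probability $\delta$
\For{phases $N=2,4,8,\dots$}
\State Let $s^\circ$ be the current state, $\delta_N=\frac{\delta}{2N}$, and $k=4\lceil\log_2(3SA/\delta_N)\rceil$
\State Run $k$ \emph{pilot} trials; let $m(z)$ be the $(k/2)$-th smallest of their visit counts for $z$
\State Run $k$ more trials; form $\Phat_z$ from the first $m(z)$ transitions from $z$ after the pilot \label{line:est}
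\State Abandon the phase if some $z$ has $m(z)=0$ or has fewer than $m(z)$ such transitions
\State Set $\gamma=1-\frac1N$ and $\Lambda=2\ln(126\,\Gamma T^2/\delta_N)$ \label{line:gamma}
\State For $K=1,2,4,\dots,N$, compute $\mathrm{width}(K)=(1-\gamma)\big(\max_sV_K^+(s)-\min_sV^-_K(s)\big)$ \label{line:width}
\State If $\mathrm{width}(K)\le\varepsilon$ for some $K$, stop and \Return $\pihat_K$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:main}, a \emph{trial} is a return to $s^\circ$ followed by one call of $\Explore(N)$, and its visit counts are those of this call. To return, the learner calls $\Explore(N)$ up to $k$ times and interrupts as soon as it is in $s^\circ$. If a return fails, the phase is abandoned and the next one begins.

\subsection{Average-Reward MDPs}

\begin{thm}\label{thm:main}
Suppose $P$ is communicating and $\varepsilon\in(0,1]$. With probability at least $1-\delta$, Algorithm \ref{alg:main} returns an $\varepsilon$-optimal deterministic policy after at most
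\[
C\,SA\Big(\frac{H+1}{\varepsilon^2}+D\Big)\log^{15}\Big(\frac{SAD}{\varepsilon\delta}\Big)
\]
steps. In particular, it uses $\Otilde(SAD/\varepsilon^2)$ steps.
\end{thm}

The diameter-based bound improves on that of \citet{tuynman2024} by a factor of $D$ and equals the generative-model rate at every accuracy. The span-based bound equals the generative-model rate once $\varepsilon\le\sqrt{(H+1)/D}$. We have not optimized the constants or the power of the logarithm.

If the MDP is only weakly communicating, some states may never be reached. No finite amount of data shows that they are unreachable, so in general a learner cannot certify its output. It can still find a good policy within a given budget of $\tau$ steps. The \emph{fixed-budget variant} of Algorithm \ref{alg:main} runs all phases whose worst-case cumulative length is at most $\tau$, without stopping early. In lines \ref{line:est}--\ref{line:width} it replaces $\S$ by the set of states visited in the pilot. It returns the policy of smallest width in the last phase, extended arbitrarily to the other states. (If that phase is abandoned, or $\Phat$ leaves the visited set, it returns any policy.)

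\begin{thm}\label{thm:budget}
Suppose $P$ is weakly communicating, and let $\iota=\log(SA\tau/\delta)$. If $\tau\ge C\,SAD\,\iota^{15}$, then with probability at least $1-\delta$ the fixed-budget variant returns $\pihat$ with
\[
\rho^\star-\rho^{\pihat}(s)\le C\sqrt{\frac{SA(H+1)\,\iota^{15}}{\tau}}\qquad\text{for all }s\in\S.
\]
\end{thm}

The trajectory of this variant does not depend on $r$. By a union bound, it can therefore serve polynomially many reward functions that are fixed in advance and revealed afterwards.

\subsection{Discounted MDPs}

For a discounted problem, we use the given $\gamma$ in line \ref{line:gamma} and set $\mathrm{width}(K)=\infnorm{V^+_K-V^-_K}$.

\begin{thm}\label{thm:disc}
Suppose $P$ is communicating and $\varepsilon\in(0,\frac1{1-\gamma}]$. With probability at least $1-\delta$, the discounted variant returns $\pihat$ with $\infnorm{V^{\pihat}_\gamma-V^\star_\gamma}\le\varepsilon$ after
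\[
\Otilde\Big(SA\,\frac{(\spannorm{V^\star_\gamma}+1)\,(1+(1-\gamma)D)}{(1-\gamma)^2\varepsilon^2}+SAD\Big)\ \le\ \Otilde\Big(\frac{SAD}{(1-\gamma)^2\varepsilon^2}\Big)
\]
steps.
\end{thm}

The right-hand side is the diameter-based bound that \citet{zurek2024plugin} obtain for the plug-in approach with a generative model.

\subsection{Exploration}

The three theorems above rest on the following guarantee.

\begin{thm}\label{thm:explore}
Suppose $P$ is weakly communicating and $N\ge8D$. From any initial state, $\Explore(N)$ takes at most $T=\Otilde(SAN)$ steps. With probability at least $0.98$, its final counts satisfy $n(z)\ge1$ for all $z\in\Cl\times\A$, and there is $g:\Cl\to[0,4D/N]$ such that
\begin{align}
\frac1{n(z)}+P_zg-g(s)\le\frac4N\qquad\text{for all }z=(s,a)\in\Cl\times\A. \label{eq:cover}
\end{align}
\end{thm}

Averaging \eqref{eq:cover} shows that $\sum_z\mu(z)/n(z)\le4/N$ for every stationary state-action distribution $\mu$ of every policy. A simulator with $N$ samples per pair gives the same inequality with $1/N$ on the right. Taking $N=\lceil 8D\rceil$ shows that an unknown communicating MDP can be covered in $\Otilde(SAD)$ steps, compared with $\Otilde(D^{3/2}S^2A)$ in \citet{tarbouriech2021}.

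\subsection{Hard Instances}

\begin{thm}\label{thm:lower}
Let $S\ge C$, $A\ge2$, $C\log S\le H\le D$ and $\varepsilon\le1/64$. Let $\mathcal M$ be the class of communicating MDPs with at most $S$ states, $A$ actions, and diameter at most $D$. Suppose an algorithm
\begin{enumerate}
\item returns an $\varepsilon$-optimal policy with probability at least $0.9$ on every MDP in $\mathcal M$, and
\item stops within $\tau$ steps with probability at least $0.9$ on every MDP in $\mathcal M$ with $\spannorm{h^\star}\le H$.
\end{enumerate}
Then $\tau\ge c\,SA\,(H/\varepsilon^2+D)$.
\end{thm}

Thus Theorem \ref{thm:main} is optimal up to logarithmic factors, even among algorithms that know $D$ and may return randomized policies. The term $SAD$ uses the first condition on MDPs whose span exceeds $H$. It is the cost of stopping correctly when no bound on the span is promised.

\section{Proof Techniques}

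We first outline the proof of Theorem \ref{thm:explore}, using $\lesssim$ to hide constants and logarithms. Algorithm \ref{alg:explore} treats $2-N/(n(z)+1)$ as the cost of playing $z$, so rarely played pairs have negative cost. The estimates $y_{B,t}$ are lower confidence bounds, which keeps the invariant
\begin{align}
J_t(s)\le\max\Big\{0,\ 2-\frac{N}{n_t(z)+1}+P_zJ_t\Big\}\qquad\text{for all }z=(s,a). \label{eq:sketchinv}
\end{align}
In a communicating MDP this forces $\spannorm{J_t}\le2D$. Once one coordinate exceeds $2N$, all coordinates are positive and \eqref{eq:sketchinv} becomes \eqref{eq:cover}. A telescoping argument bounds the time $\zeta$ until this happens by $\Otilde(SAN)$ plus the total error made in estimating $P_{z_t}J_t$, where $z_t=(s_t,a_t)$.

This error is the difficulty. Reusing old samples with a union bound over all possible $J_t$ costs a factor of $S$. Drawing fresh samples for the whole of $J_t$ after each change costs a power of $N$. We instead draw fresh samples for each increment $\Delta_B$, and use the fact that \emph{every past} $J_u$ has nonnegative slack $2+P_zJ_u-J_u(s)$. Along any trajectory this slack averages about $2$. The drift of $\Delta_B$ is a difference of two slacks, so its positive part is $O(1)$ on average. Applying a concave function of the form $y\log(1/y)$ to $\Delta_B$ turns this into
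\begin{align}
\E\sum_{t<\zeta}\sum_{B\in\B_t}\frac{(\Delta_B(s_{t+1})-\Delta_B(s_t))^2}{\Delta_B(s_{t+1})+\Delta_B(s_t)+1}\ \lesssim\ \E\zeta+SN. \label{eq:sketchrough}
\end{align}
So an increment of size $x$ typically has one-step variance of order $x$, rather than $x^2$.

If we use the estimator \eqref{eq:Y} at scale $x\approx\Delta_B(s)$, the variance terms add up to $1/\beta$ times \eqref{eq:sketchrough} and can be absorbed. The remaining terms contribute $\Otilde(\Delta_B(s))$ per block and pair. These sum to $\Otilde(N)$ per pair because $J$ is monotone and bounded by $2N$. Rare transitions to states with much larger increments require a larger $x$, and a doubling argument shows that this happens for few blocks (Lemma \ref{lem:scales}).

Two further steps give Theorem \ref{thm:main}. Visit counts depend on the transitions observed, which would invalidate a leave-one-out analysis. The pilot removes this dependence: its median counts inherit \eqref{eq:cover}, and by exchangeability a second batch of trials reaches them.

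Finally, we bound the width by constructing explicit sub- and supersolutions of the planning equations from $V^\star_\gamma$ and $g$. A small quadratic correction absorbs the variance of each, in place of the higher-order variance recursion of \citet{zurek2024plugin}. The function $g$ pays for the large bonuses at rarely sampled pairs. Correcting the two functions separately is what keeps $D$ out of the leading term.

\section{Conclusion}

We determined, up to logarithmic factors, the sample complexity of finding a near-optimal policy in a communicating average-reward MDP from one trajectory. It exceeds the generative-model complexity by an additive $SAD$ and is attained without prior knowledge. The exact logarithmic factors remain open, as does the extent to which the additive term can be reduced when a bound on $H$ is promised.

\appendix

\section{Additional Notation and Guide to Appendices}

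\subsection{Additional Notation}

Whenever $z$ and $s$ occur together, $s$ is the state of the pair $z$. Operations and inequalities on vectors are entrywise, scalars are identified with constant vectors, and $x_+=\max\{x,0\}$. We write $\Var_z[w]$ for the variance of $w$ under $P_z$.

Given the history up to any stopping time, the later transitions can be generated from independent i.i.d.\ sequences, one for each pair $z$, with the $i$th later play of $z$ using the $i$th element. We use this representation for all concentration bounds, whether or not the elements end up being observed.

\subsection{Guide to Appendices}

Appendix \ref{app:basic} contains two elementary lemmas. Appendix \ref{app:explore} proves Theorem \ref{thm:explore}. Appendix \ref{app:upper} analyzes data collection and planning, and then proves Theorems \ref{thm:main}, \ref{thm:budget} and \ref{thm:disc}. Appendix \ref{app:lower} proves Theorem \ref{thm:lower}.

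\section{Useful Lemmas}
\label{app:basic}

\begin{lem}\label{lem:diam}
If $b\ge0$ and $J(s)\le b+P_zJ$ for all $z$, then $J(s)\le J(s')+bD$ for all $s\in\S$ and $s'\in\Cl$.
\end{lem}
\begin{proof}
Under any policy, $J(s_t)+bt$ is a submartingale with bounded increments. Start at $s$, follow a policy that reaches $s'$ in expected time at most $D$, and apply optional stopping.
\end{proof}

\begin{lem}\label{lem:conc}
Let $U,U_1,U_2,\dots$ be i.i.d.\ in $[-\frac12,\frac12]$ and let $L>0$. Write $\overline U$ and $\overline{U^2}$ for the averages of $U_i$ and $U_i^2$ over $i\le n$. With probability at least $1-3e^{-L}$, for all $n\ge1$,
\[
|\overline U-\E U|\le\overline{U^2}+\frac Ln\qquad\text{and}\qquad\overline{U^2}\le2\E U^2+\frac Ln .
\]
\end{lem}
\begin{proof}
For $|u|\le\frac12$ we have $e^{u-u^2}\le1+u$ and $e^{u^2}\le1+2u^2$. Hence the three processes
\[
\exp\sum_{i\le n}\big(\pm(U_i-\E U)-U_i^2\big),\qquad \exp\sum_{i\le n}\big(U_i^2-2\E U^2\big)
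\]
are nonnegative supermartingales starting at $1$. By Ville's inequality, each exceeds $e^L$ at some $n$ with probability at most $e^{-L}$.
\end{proof}

\section{Proof of Theorem \ref{thm:explore}}
\label{app:explore}

Write $M=2N$ and $z_t=(s_t,a_t)$. We take $C_0\ge3$, so that $M<T$ and $SAN\le T$. Since $\ell\ge10$, we have $\sum_{n=1}^T1/n\le\ell$. A block $B=[b_0,b_1)$ of level $j<\ell$ is active at some time only if $2^{j+1}$ divides $b_0$. In that case it is active exactly for $t\in[b_1,b_1+2^j)$, and for these $t$ we have $\B_{b_1}\subseteq\B_t$.

\subsection{Confidence bounds and the invariant}

Fix $B$, $z$ and $x\in X$, and condition on the history at time $b_1$. This determines $f=\min\{\Delta_B,x\}$. Apply Lemma \ref{lem:conc} to $U=(f(s')-f(s))/(\beta x)$ with $s'\sim P_z$. Since
\[
P_zf-Y_{B,t}(z,x)=\beta x\Big(\E U-\overline U+\overline{U^2}+\frac Ln\Big),
\]
we obtain, whenever $B$ is active and the sample size $n$ in \eqref{eq:Y} is positive,
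\begin{align}
0\le P_zf-Y_{B,t}(z,x)\le\frac{4P_z(f-f(s))^2}{\beta x}+\frac{4\beta xL}{n}. \label{eq:conf}
\end{align}
There are at most $2T\cdot SA\cdot(\ell+1)\le T^3$ triples $(B,z,x)$. The probability that \eqref{eq:conf} ever fails is therefore at most $3T^3e^{-4\ell}\le0.01$.

Let $\zeta$ be the first time $t$ at which \eqref{eq:conf} fails or the procedure halts, with $\zeta=T$ if neither happens. This is a bounded stopping time, and $J_\zeta\le M$.

Suppose \eqref{eq:conf} holds at times $0,\dots,t$. Then $\sum_{B\in\B_u}y_{B,u}(z)\le P_zJ_u$ for all $u\le t$ and all $z$. Consider the last time at which $J(s)$ was raised, and use that $J$ and the counts are nondecreasing. This gives, for every $z$,
\begin{align}
J_{t+1}(s)>0\quad\Longrightarrow\quad J_{t+1}(s)\le2-\frac N{n_t(z)+1}+P_zJ_{t+1}. \label{eq:inv}
\end{align}
In particular, the slack is nonnegative:
\begin{align}
\lambda_u(z):=2+P_zJ_u-J_u(s)\ge0\qquad\text{for all $z$ and all }u\le t+1. \label{eq:slack}
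\end{align}

\subsection{Variation of the increments}

Define
\[
W_B(z)=\sum_{s'}P_z(s')\frac{(\Delta_B(s')-\Delta_B(s))^2}{\Delta_B(s')+\Delta_B(s)+1},\qquad W_t=\sum_{B\in\B_t}W_B(z_t).
\]

\begin{lem}\label{lem:rough}
$\E\sum_{t<\zeta}W_t\le4\ell^2(\E\zeta+SM)$.
\end{lem}
\begin{proof}
Define $\varphi$ on $[0,M]$ by $\varphi(0)=0$ and $\varphi'(y)=\ln\frac{M+1}{y+1}$. Then $0\le\varphi'\le\ell$ and $\varphi''(y)=-1/(y+1)$. By Taylor's theorem,
\[
\varphi(y')\le\varphi(y)+\varphi'(y)(y'-y)-\frac{(y'-y)^2}{2(y'+y+1)}.
\]
Fix a level $j<\ell$ and let $u(t)=2^j\lfloor t/2^j\rfloor$. Suppose $t<\zeta$ and a block $B=[b_0,b_1)$ of level $j$ is active at time $t$. Then $b_1=u(t)$, and by \eqref{eq:slack},
\[
P_{z_t}\Delta_B-\Delta_B(s_t)=\lambda_{b_1}(z_t)-\lambda_{b_0}(z_t)\le\lambda_{u(t)}(z_t).
\]
Taking $y=\Delta_B(s_t)$ and averaging over $y'=\Delta_B(s')$ with $s'\sim P_{z_t}$ gives
\begin{align}
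\tfrac12W_B(z_t)\le\ell\,\lambda_{u(t)}(z_t)+\varphi(\Delta_B(s_t))-P_{z_t}\varphi(\Delta_B). \label{eq:onestep}
\end{align}
We sum over $t<\zeta$ and take expectations. This lets us replace $P_{z_t}w$ by $w(s_{t+1})$ for any vector $w$ determined at time $t$.

The last two terms of \eqref{eq:onestep} then telescope over the active period of $B$, to at most $\varphi(\Delta_B(s_{b_1}))\le\ell\sum_s\Delta_B(s)$. Blocks of level $j$ are disjoint, so these bounds add up to at most $\ell SM$.

The first term is nonnegative, so we may sum it over all $t<\zeta$. Since $J_{u(t)}\le J_{u(t+1)}$,
\[
\E\sum_{t<\zeta}\lambda_{u(t)}(z_t)\le2\E\zeta+\E\sum_{t<\zeta}\big(J_{u(t+1)}(s_{t+1})-J_{u(t)}(s_t)\big)\le2\E\zeta+M .
\]
Level $j$ thus contributes at most $2\ell(2\E\zeta+M+SM)\le4\ell(\E\zeta+SM)$. There are $\ell$ levels.
\end{proof}

\subsection{Choosing the truncation scales}

This subsection is deterministic. Call $B=[b_0,b_1)$ \emph{used} if it is active at some time $t<\zeta$. For a used block put $\overline W_B(z)=\sum_{B'\in\B_{b_1}}W_{B'}(z)$. Say that $x\in\{0\}\cup X$ is \emph{adequate} for $(B,z)$ if
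\[
\Delta_B(s)\le x\qquad\text{and}\qquad P_z(\Delta_B-x)_+\le\frac{\overline W_B(z)+1}{\beta}.
\]
Every $x\ge M$ in $X$ is adequate. Let $x_B(z)$ be the smallest adequate value.

\begin{lem}\label{lem:scales}
For every $z$, $\ \sum_{B\textnormal{ used}}x_B(z)\le104\,\beta\ell^4M$.
\end{lem}
\begin{proof}
For this proof set $J_t=J_\zeta$ for $t>\zeta$, so that every block has an increment. If $y'>2y\ge0$ are integers, then $y'+y+1\le3(y'-y)$. Hence $(y'-2y)_+\le3(y'-y)^2/(y'+y+1)$ for all nonnegative integers $y,y'$, and so
\begin{align}
P_z\big(\Delta_B-2\Delta_B(s)\big)_+\le3W_B(z). \label{eq:jump}
\end{align}

Fix a level $j$ and a value $x\in\{0\}\cup X$ with $x<M$. Let $\bar x=\max\{x,1\}$ and $R=2M/\bar x\ge1$. We claim that $x$ is inadequate for at most $13\beta\ell^2R$ used blocks of level $j$.

Call a block of any level \emph{heavy} if $\Delta_B(s)>x/2$, and \emph{light} otherwise. Since $J(s)$ is integer-valued and at most $M$, each level has at most $R$ heavy blocks. A maximal light block is either $[0,T)$ or one half of a heavy block. There are therefore at most $2\ell R$ maximal light blocks.

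Fix a maximal light block $B^*$ with left endpoint $b^*$. Let $B_1,B_2,\dots$ be the used blocks of level $j$ inside it, in time order. Put
\[
p_i=P_z(\Delta_{B_i}-x)_+,\qquad Q_i=p_1+\dots+p_i\le M,\qquad Q_0=0 .
\]
Let $b$ be the right endpoint of $B_i$. The interval $[b^*,b)$ is the union of a subfamily $\B'\subseteq\B_b$. Indeed, either $B_i=B^*$, or $b$ lies strictly inside $B^*$ and $b^*$ is obtained by zeroing low-order binary digits of $b$. Because $B^*$ is light, $\sum_{B'\in\B'}2\Delta_{B'}(s)\le x$. The map $y\mapsto(y-x)_+$ is superadditive on $[0,\infty)$, so
\[
\sum_{i'\le i}(\Delta_{B_{i'}}-x)_+\le\Big(\sum_{B'\in\B'}\Delta_{B'}-x\Big)_+\le\sum_{B'\in\B'}\big(\Delta_{B'}-2\Delta_{B'}(s)\big)_+ .
\]
Together with \eqref{eq:jump}, this gives $Q_i\le3\overline W_{B_i}(z)$.

The block $B_i$ is light, so it satisfies the first condition for adequacy. If $x$ is inadequate for it, then $p_i>(Q_i+3)/(3\beta)$, and hence
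\[
Q_i+3\ge\Big(1+\frac1{3\beta}\Big)(Q_{i-1}+3).
\]
The sequence $Q_i+3$ is nondecreasing and lies in $[3,M+3]$, so this happens at most $6\beta\ell$ times. Adding the heavy blocks of level $j$ gives at most $R+2\ell R\cdot6\beta\ell\le13\beta\ell^2R$ blocks, which proves the claim.

If $x_B(z)>0$, then its predecessor $x$ in $\{0\}\cup X$ is inadequate, $x<M$, and $x_B(z)\le2\bar x$. Summing over the $\ell$ levels and the at most $\ell+1$ values of $x$,
\[
\sum_Bx_B(z)\le\ell(\ell+1)\cdot13\beta\ell^2\cdot4M\le104\,\beta\ell^4M. \qedhere
\]
\end{proof}

Let $e_t=P_{z_t}J_t-\sum_{B\in\B_t}y_{B,t}(z_t)$ be the estimation error at time $t$.

\begin{lem}\label{lem:error}
$\displaystyle\sum_{t<\zeta}e_t\le\frac{17\ell}{\beta}\sum_{t<\zeta}W_t+\frac{\ell\zeta}{\beta}+1768\,\beta^2\ell^6SAM$.
\end{lem}
\begin{proof}
Fix $t<\zeta$ and $B\in\B_t$. Write $z=z_t$, $x=x_B(z)$ and $f=\min\{\Delta_B,x\}$, and let $n$ be the sample size in \eqref{eq:Y}. Since $\overline W_B(z)\le W_t$, adequacy gives
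\[
P_z\Delta_B-y_{B,t}(z)\le\frac{W_t+1}\beta+\big(P_zf-y_{B,t}(z)\big).
\]
If $x=0$ or $n=0$, the last bracket is at most $x$.

Otherwise let $d=|\Delta_B(s')-\Delta_B(s)|$. Then $|f(s')-f(s)|\le\min\{d,x\}$. Also $\Delta_B(s')+\Delta_B(s)+1\le d+3x\le4\max\{d,x\}$, because $\Delta_B(s)\le x$ and $x\ge1$. Therefore
\[
\frac{(f(s')-f(s))^2}{x}\le\frac{d^2}{\max\{d,x\}}\le\frac{4d^2}{\Delta_B(s')+\Delta_B(s)+1}.
\]
By \eqref{eq:conf}, the bracket is then at most $16W_B(z)/\beta+4\beta xL/n$.

Now sum over $B\in\B_t$ and $t<\zeta$. The terms that do not involve $x$ give at most $(\ell(W_t+1)+16W_t)/\beta$ at each time. For fixed $(B,z)$, the successive plays of $z$ while $B$ is active have $n=0,1,2,\dots$. The terms involving $x$ thus total at most $x_B(z)(1+4\beta L\ell)\le17\beta\ell^2x_B(z)$. Lemma \ref{lem:scales} completes the proof.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:explore}}

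For $t<\zeta$ the update rule gives $J_{t+1}(s_t)\ge q_t(a_t)-1$, that is,
\[
1\le\frac N{n_t(z_t)+1}+e_t+\big(J_{t+1}(s_t)-J_t(s_t)\big)+\big(J_t(s_t)-P_{z_t}J_t\big).
\]
Sum over $t<\zeta$. The first terms total at most $SAN\ell$, and the third terms total at most $SM$. The sum of the fourth terms has the same expectation as
\[
\sum_{t<\zeta}\big(J_t(s_t)-J_t(s_{t+1})\big)=-J_\zeta(s_\zeta)+\sum_{t<\zeta}\big(J_{t+1}(s_{t+1})-J_t(s_{t+1})\big)\le SM.
\]
By Lemmas \ref{lem:rough} and \ref{lem:error},
\[
\E\zeta\le SAN\ell+2SM+\frac{69\ell^3}{\beta}(\E\zeta+SM)+1768\,\beta^2\ell^6SAM.
\]
Since $\beta=140\ell^3$, this yields $\E\zeta\le C\,SAN\ell^{12}$, where $C$ does not depend on $C_0$. Choose $C_0=100C$. Markov's inequality then gives $\P(\zeta=T)\le0.01$. So with probability at least $0.98$, the bounds \eqref{eq:conf} never fail and the procedure halts at time $\zeta<T$.

On this event let $J=J_{\zeta+1}$ and $n=n_\zeta$. We have $\max_sJ(s)>2N\ge2D$. By \eqref{eq:slack} and Lemma \ref{lem:diam}, $J$ is positive on $\Cl$ and varies by at most $2D$ there. Hence \eqref{eq:inv} gives, for $z\in\Cl\times\A$,
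\[
\frac N{n(z)+1}\le2+P_zJ-J(s)\le4D.
\]
As $N\ge8D$, it follows that $n(z)\ge1$, and so $1/n(z)\le2/(n(z)+1)$. The function $g=\frac2N(\max_{\Cl}J-J)$ takes values in $[0,4D/N]$ on $\Cl$ and satisfies \eqref{eq:cover}. \qed

\section{Proofs of the Sample Complexity Theorems}
\label{app:upper}

In Appendices \ref{app:collect} and \ref{app:plan} we fix a phase $N$ and assume that $P$ is communicating. Neither argument changes if the algorithm's parameters are computed from an upper bound on $S$.

\subsection{Data collection}
\label{app:collect}

\begin{lem}\label{lem:collect}
Suppose $N\ge8D$. Given the history before phase $N$, with probability at least $1-\delta_N$ the phase is not abandoned, and the pilot determines a function $g:\S\to[0,16D/N]$ with
\begin{align}
\frac1{m(z)}+P_zg-g(s)\le\frac{16}N\qquad\text{for all }z. \label{eq:coverm}
\end{align}
\end{lem}
\begin{proof}
Call a run of $\Explore(N)$ \emph{good} if it satisfies the conclusion of Theorem \ref{thm:explore}. A good run visits $s^\circ$. The probability that one of the $2k$ returns fails is therefore at most $2k(0.02)^k\le2^{-k}$.

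The $2k$ runs whose visits are counted all start at $s^\circ$ with empty statistics. We may regard them as i.i.d., by completing the sequence with fictitious independent runs if a return fails. Let $n_i$ be the counts of run $i$. The probability that at least $k/4$ pilot runs are not good is at most $2^k(0.02)^{k/4}\le2^{-k/4}$.

Suppose that fewer than $k/4$ pilot runs are not good. For each $z$, at least $k/2$ pilot runs have $n_i(z)\le m(z)$, so at least $k/4$ good pilot runs do. Hence $m(z)\ge1$ and
\[
\frac1{m(z)}\le\frac4k\sum_{i\le k\text{ good}}\frac1{n_i(z)}.
\]
If $g_i$ is the function from Theorem \ref{thm:explore} for run $i$, then $g=\frac4k\sum_{i\le k\text{ good}}g_i$ satisfies \eqref{eq:coverm}.

Finally, fix $z$ and rank the $2k$ counts $n_i(z)$, breaking ties at random. At least $k/2$ pilot counts are at least $m(z)$. If all $k$ later counts are below $m(z)$, then the top $k/2$ ranks all belong to pilot runs. By exchangeability this has probability at most $2^{-k/2}$. The total failure probability is at most $(SA+2)2^{-k/4}\le\delta_N$.
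\end{proof}

\subsection{Planning}
\label{app:plan}

On the convex set $\{w:\spannorm w\le K\}$,
\[
\frac{\partial\Ehat^\pm_z(w)}{\partial w(s')}=\Phat_z(s')\Big(1\pm\frac{w(s')-\Phat_zw}K\Big)\ge0.
\]
Thus $\Ehat_z^\pm$ is monotone on this set, and it commutes with adding constants. The maps $\clip^\pm$ have the same two properties and take values in this set. All these maps are consequently nonexpansive in $\infnorm{\cdot}$. It follows that $F^\pm$ is a monotone $\gamma$-contraction with $F^\pm(V+b)=F^\pm(V)+\gamma b$ for scalars $b$.

\begin{lem}\label{lem:plan}
Condition on the history up to the end of the pilot, and suppose $m(z)\ge1$ for all $z$. Let
\[
\sigma=\spannorm{V^\star_\gamma}+1,\qquad \theta=\frac{\sigma\Lambda(\Gamma+D)}{\Gamma N}.
\]
With probability at least $1-\delta_N$, both of the following hold.
\begin{enumerate}
\item For every $K$ considered by the algorithm, $V^-_K\le V^{\pihat_K}_\gamma\le V^\star_\gamma\le V^+_K$.
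\item If $N\ge35000\Lambda D$ and \eqref{eq:coverm} holds for some $g:\S\to[0,16D/N]$, then one such $K$ satisfies $\infnorm{V^\pm_K-V^\star_\gamma}\le C\,\Gamma(\sqrt\theta+\theta)$ for both signs.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Concentration for one vector.} Let $w$ be independent of the samples in $\Phat_z$, with $\spannorm w\le K$, and write $m=m(z)$. Apply Lemma \ref{lem:conc} to $U=(w(s')-P_zw)/(4K)$, with $\Lambda$ in place of $L$. Here $\E U=0$, $|\overline U|\le\frac14$, and $\overline{U^2}=\Varhat_z[w]/(16K^2)+(\overline U)^2$. So with probability at least $1-3e^{-\Lambda}$,
\begin{align}
|(\Phat_z-P_z)w|\le\frac{\Varhat_z[w]}{2K}+\frac{6K\Lambda}m,\qquad\Varhat_z[w]\le2\Var_z[w]+\frac{16K^2\Lambda}m. \label{eq:bern}
\end{align}
These two inequalities imply
\begin{gather}
\Ehat^-_z(w)+\frac{2K}m\le P_zw\le\Ehat^+_z(w)-\frac{2K}m, \label{eq:valid}\\
|\Ehat^\pm_z(w)-P_zw|\le\frac{2\Var_z[w]}K+\frac{30K\Lambda}m. \label{eq:tight}
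\end{gather}

\emph{The union bound.} Fix $K$ and a sign. For a state $s$ and $y\in\R$, let $V^{s,y}$ be the fixed point of the map obtained from $F^\pm$ by replacing its $s$th output coordinate with the constant $y$. This vector is independent of the samples drawn at $s$. We have
\[
\infnorm{V^{s,y}-V^{s,y'}}\le\max\{|y-y'|,\ \gamma\infnorm{V^{s,y}-V^{s,y'}}\},
\]
so $y\mapsto V^{s,y}$ is $1$-Lipschitz. Moreover $V^{s,y}=V^\pm_K$ when $y=V_K^\pm(s)$, and $\infnorm{V_K^\pm}\le\Gamma\infnorm{F^\pm(0)}\le9\Gamma K\Lambda$.

Take a grid of spacing $K/T$ on $[-9\Gamma K\Lambda,9\Gamma K\Lambda]$, with at most $20\Gamma\Lambda T$ points. For each $z$, require \eqref{eq:bern} for $w=\clip^\pm(V^{s,y})$ at every grid point $y$. In the situation of part 2, require it also for the vectors $w^\pm$ constructed below, which are determined by the pilot. There are at most $2SAN\le2T$ choices of $z$, $K$ and sign. The failure probability is at most
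\[
2T\cdot21\Gamma\Lambda T\cdot3e^{-\Lambda}\le126\,\Gamma T^2e^{-\Lambda/2}=\delta_N .
\]

\emph{Part 1.} Apply \eqref{eq:valid} at the grid point nearest to $V^\pm_K(s)$. By nonexpansiveness, replacing $V^{s,y}$ with $V_K^\pm$ changes each side by at most $K/T\le K/m(z)$. Hence, for all $z$,
\[
\Ehat^-_z(\clip^-(V_K^-))\le P_z\clip^-(V^-_K)\le P_zV^-_K,\qquad
\Ehat^+_z(\clip^+(V_K^+))\ge P_z\clip^+(V^+_K)\ge P_zV^+_K.
\]
So $V^-_K(s)\le r(z)+\gamma P_zV^-_K$ for $z=(s,\pihat_K(s))$, and $V^+_K(s)\ge r(z)+\gamma P_zV^+_K$ for all $z$. Iterating these inequalities proves part 1.

\emph{Part 2: choice of $K$.} Since $V^\star_\gamma(s)\ge\gamma P_zV^\star_\gamma\ge P_zV_\gamma^\star-1$, Lemma \ref{lem:diam} applied to $-V^\star_\gamma$ gives $\sigma\le D+1\le2D$. Let $K$ be the power of two in $[K_0,2K_0)$, where $K_0=\sigma\max\{36,\theta^{-1/2}\}$. Because $\theta\ge\sigma/N$, we have $K\le2\max\{36\sigma,\sqrt{\sigma N}\}\le N$. Set
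\[
\kappa=\frac9K,\qquad v=V^\star_\gamma-\min_sV^\star_\gamma(s),\qquad b=(1-\gamma)\min_sV^\star_\gamma(s)\in[0,1],\qquad G=60K\Lambda g .
\]
Then $0\le v\le\sigma$ and $0\le G\le R:=960K\Lambda D/N$. Also $\kappa\sigma\le\frac14$ and $\kappa R\le\frac14$. Define
\[
\widetilde G=G-\kappa G^2\in[0,R],\qquad w^+=v-\kappa v^2+\widetilde G,\qquad w^-=v+\kappa v^2-\widetilde G .
\]
Both $w^\pm$ have span at most $\frac54\sigma+R\le K$, so clipping leaves them unchanged. The maps $v\mapsto v\pm\kappa v^2$ and $G\mapsto\widetilde G$ are $\frac32$-Lipschitz and $1$-Lipschitz on these ranges. Therefore $\Var_z[w^\pm]\le\frac92\Var_z[v]+2\Var_z[G]$, and \eqref{eq:tight} gives
\begin{align}
|\Ehat_z^\pm(w^\pm)-P_zw^\pm|\le\kappa\Var_z[v]+\kappa\Var_z[G]+\frac{30K\Lambda}{m(z)}. \label{eq:tight2}
\end{align}

\emph{Part 2: absorbing the variances.} For any vector $f$ and any $\alpha\in(0,1]$,
\begin{align}
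\alpha P_zf^2-f(s)^2\ge\alpha\Var_z[f]+(\alpha P_zf)^2-f(s)^2\ge\alpha\Var_z[f]+2f(s)\big(\alpha P_zf-f(s)\big). \label{eq:square}
\end{align}
Use this with $f=G$ and $\alpha=1$. Since $1-2\kappa G(s)\in[\frac12,1]$, inequality \eqref{eq:coverm} gives
\[
P_z\widetilde G-\widetilde G(s)\le(1-2\kappa G(s))\big(P_zG-G(s)\big)-\kappa\Var_z[G]\le\frac{960K\Lambda}N-\frac{30K\Lambda}{m(z)}-\kappa\Var_z[G].
\]
As $\widetilde G\ge0$, it follows that
\begin{align}
\gamma P_z\widetilde G-\widetilde G(s)\le\frac{960K\Lambda}N-\gamma\Big(\frac{30K\Lambda}{m(z)}+\kappa\Var_z[G]\Big). \label{eq:G}
\end{align}
The Bellman equation says that $\gamma P_zv-v(s)\le b-r(z)$, with equality at optimal actions. Use \eqref{eq:square} with $f=v$ and $\alpha=\gamma$, together with $|b-r(z)|\le1$ and $2\kappa v\le\frac12$. This gives
\begin{align}
\gamma P_z(v-\kappa v^2)-(v-\kappa v^2)(s)&\le b-r(z)+2\kappa\sigma-\gamma\kappa\Var_z[v]&&\text{for all }z, \label{eq:vplus}\\
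\gamma P_z(v+\kappa v^2)-(v+\kappa v^2)(s)&\ge b-r(z)-2\kappa\sigma+\gamma\kappa\Var_z[v]&&\text{for optimal }z. \label{eq:vminus}
\end{align}

\emph{Part 2: comparison.} Let $\xi=2\kappa\sigma+960K\Lambda/N$. When we combine \eqref{eq:tight2} and \eqref{eq:G} with \eqref{eq:vplus} or \eqref{eq:vminus}, all variance terms and all terms involving $m(z)$ cancel. We obtain
\[
F^+(w^+)\le w^++b+\xi,\qquad F^-(w^-)\ge w^-+b-\xi .
\]
Thus $F^+$ maps $w^++\Gamma(b+\xi)$ below itself, and $F^-$ maps $w^-+\Gamma(b-\xi)$ above itself. By monotonicity and the identity $v+\Gamma b=V^\star_\gamma$,
\[
V^+_K\le V^\star_\gamma+R+\Gamma\xi,\qquad V^-_K\ge V^\star_\gamma-R-\Gamma\xi .
\]
Finally, $R+\Gamma\xi=\Gamma(18\sigma/K+960K\theta/\sigma)\le C\Gamma(\sqrt\theta+\theta)$ by the choice of $K$. Together with part 1, this proves part 2.
\end{proof}

Exact fixed points are not needed. Iterating $F^\pm$ computes them to accuracy $\alpha$ in $O(\Gamma\log(\Gamma K\Lambda/\alpha))$ iterations. A policy that is greedy for such an approximation of $V^-_K$ attains the maximum in $F^-(V_K^-)$ up to $2\alpha$, so the proof of part 1 gives it value at least $V^-_K-2\alpha\Gamma$. Taking $\alpha=\varepsilon/(16\Gamma)$ and stopping at width $\varepsilon/2$ gives a polynomial-time implementation with the same guarantees.

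\subsection{Completing the proofs of Theorems \ref{thm:main}, \ref{thm:budget} and \ref{thm:disc}}

Phase $N$ makes at most $2k(k+1)$ calls of at most $T$ steps each. The phases up to and including $N$ therefore take at most
\begin{align}
C\,SAN\log^{14}(SAN/\delta) \label{eq:length}
\end{align}
steps. Also $\Lambda=O(\log(SAN\Gamma/\delta))$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\sum_N2\delta_N=\delta$, with probability at least $1-\delta$ the conclusions of Lemmas \ref{lem:collect} and \ref{lem:plan} hold in every phase to which they apply. We work on this event.

For any policy $\pi$ with limiting matrix $P^\infty_\pi$, we have $\rho^\pi=P_\pi^\infty r_\pi=(1-\gamma)P^\infty_\pi V^\pi_\gamma$. Part 1 of Lemma \ref{lem:plan} therefore gives, for all $s$,
\[
(1-\gamma)\min_{s'}V^-_K(s')\le\rho^{\pihat_K}(s)\le\rho^\star\le(1-\gamma)\max_{s'}V^+_K(s').
\]
So the returned policy is $\varepsilon$-optimal, in whichever phase the algorithm stops.

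Consider a phase with $N\ge35000\Lambda D$. It is not abandoned, and \eqref{eq:coverm} holds. Here $\Gamma=N\ge D$ and $\sigma\le\min\{2H+1,2D\}$, so $\theta\le2\sigma\Lambda/N\le1$. By part 2 of Lemma \ref{lem:plan}, some $K$ has
\begin{align}
\mathrm{width}(K)\le\frac\sigma N+C\sqrt\theta\le C\sqrt{\frac{\Lambda(H+1)}N}. \label{eq:width}
\end{align}
The algorithm thus stops no later than the first phase with $N\ge C\Lambda((H+1)/\varepsilon^2+D)$. Since $H\le D$, that phase has
\[
N\le C\Big(\frac{H+1}{\varepsilon^2}+D\Big)\log\frac{SAD}{\varepsilon\delta}.
\]
Substituting into \eqref{eq:length} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:budget}]
By \eqref{eq:length}, the last phase has $c\tau/(SA\iota^{14})\le N\le\tau$, and its $\Lambda$ is $O(\iota)$. The assumption on $\tau$ ensures that $N\ge35000\Lambda D$.

We first show that this phase starts in $\Cl$ with high probability. By Theorem \ref{thm:explore}, each call in phase $N/2$ has conditional probability at most $0.02$ of running to its end without visiting $\Cl$. The set $\Cl$ is closed. If phase $N/2$ ends outside it, then this happened either in all $k$ pilot runs or in all $k$ calls of one of the first $k$ returns. The probability of this is at most $(k+1)(0.02)^k\le\delta_{N/2}$.

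If phase $N$ starts in $\Cl$, it takes place in the restriction of $P$ to $\Cl$. This MDP is communicating, has diameter at most $D$ and optimal gain $\rho^\star$, and satisfies $\spannorm{V^\star_\gamma}\le2H$. Apply Lemmas \ref{lem:collect} and \ref{lem:plan} to it. With probability at least $1-2\delta_N$, the pilot visits exactly $\Cl$, and the returned policy is suboptimal on $\Cl$ by at most the right-hand side of \eqref{eq:width}. Every policy enters $\Cl$ almost surely, so the same bound holds from all states. The total failure probability is at most $\delta_{N/2}+2\delta_N\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Work on the same event as in the proof of Theorem \ref{thm:main}. Correctness is part 1 of Lemma \ref{lem:plan}. By part 2 and $\varepsilon\le\Gamma$, the algorithm stops once $N\ge35000\Lambda D$ and $\theta\le c\varepsilon^2/\Gamma^2$. Both conditions hold for
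\[
N=\Otilde\Big(\frac{\sigma\Gamma(\Gamma+D)}{\varepsilon^2}+D\Big),
\]
and \eqref{eq:length} gives the first bound. For the second, $\sigma\le2\min\{\Gamma,D\}$ implies $\sigma(\Gamma+D)\le4\Gamma D$, and $D\le D\Gamma^2/\varepsilon^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

It suffices to prove the two terms separately. Let $k$ be the power of two in $(S/8,S/4]$. Both constructions use a complete binary tree with $k$ leaves. At an internal node, action $1$ leads to the left child and every other action leads to the right child. Within each construction all MDPs have the same rewards.

\paragraph{The term $SAH/\varepsilon^2$.} We adapt the two-state construction of \citet{jaksch2010}. Give each leaf a partner state. Partners have reward $1$ and all other states have reward $0$. Let $p=4/H\le\frac14$ and $x=32\varepsilon\le\frac12$.

Under every action, a partner moves to its leaf with probability $p$ and otherwise stays. At a leaf, action $A$ leads to the root. Each other action moves to the partner with probability $p$ and otherwise stays. Call this MDP $P^0$, and let $Z$ be the set of the $k(A-1)$ leaf pairs of the latter kind. For $z\in Z$, let $P^z$ be the same MDP with the probability at $z$ raised to $p(1+x)$. All these MDPs have diameter, and hence bias span, at most $2/p+\log_2k+1\le H$. The learner starts at the root.

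Fix a policy $\pi$, start it at the root, and delete the times spent at partners. The law of the remaining chain is the same in all these MDPs. Let $\nu^\pi(z)$ be its limiting frequency of $z$, which may be random. In $P^z$, the long-run time spent at partners per remaining step is some $\omega\le1+x\nu^\pi(z)$. The reward rate is $\omega/(1+\omega)\le\frac12+\frac{\omega-1}4$. Therefore
\[
\rho^\pi(\text{root})\le\frac12+\frac x4\E\nu^\pi(z),\qquad\text{whereas}\qquad\rho^\star\ge\frac{1+x}{2+x}\ge\frac12+\frac x5 .
\]
Every $\varepsilon$-optimal policy for $P^z$ thus has $\E\nu^\pi(z)\ge\frac45-\frac18>\frac12$.

Let $\mathcal E_z$ be the event that the algorithm stops within $\tau$ steps and returns a policy with $\E\nu^\pi(z)>\frac12$. These events are disjoint, and $\mathcal E_z$ has probability at least $0.8$ under $P^z$. Under $P^0$ their average probability is at most $1/|Z|\le0.1$.

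The Kullback--Leibler divergence from $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(p(1+x))$ is at most $2px^2$. Let $n(z)$ count the plays of $z$ in the first $\tau$ steps. The chain rule, Pinsker's inequality and Jensen's inequality give
\[
0.7\le\frac1{|Z|}\sum_{z\in Z}\sqrt{px^2\,\E_{P^0}n(z)}\le\sqrt{\frac{px^2\tau}{|Z|}} .
\]
Hence $\tau\ge c\,SAH/\varepsilon^2$.

\paragraph{The term $SAD$.} Add to the tree a home state $o$, where the learner starts, and let $p=2/D\le\frac12$. At $o$, action $1$ has reward $\frac12$ and stays at $o$. Every other action has reward $0$, moves to the root with probability $p$, and otherwise stays. Internal nodes have reward $\frac12$. Leaves have reward $1$, and all their actions lead to $o$.

Call this MDP $P^0$. Its optimal policies stay at $o$, its optimal gain is $\frac12$, and its optimal bias is $0$ at $o$ and $\frac12$ elsewhere. For each of the $kA$ leaf pairs $z=(s,a)$, let $P^z$ be obtained by turning $z$ into a self-loop. The optimal gain of $P^z$ is $1$. All these MDPs have diameter at most $D/2+2\log_2k+2\le D$.

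Suppose $\pi(a\mid s)\le\frac12$, and let $w$ be $0$ at $o$ and $1$ on the tree. In $P^z$, checking each state shows that $r_\pi+P_\pi w-w\le\frac12$. So $\pi$ has gain at most $\frac12$ and is not $\varepsilon$-optimal. Every policy has $\pi(a\mid s)\le\frac12$ for at least half of the leaf pairs.

Let $\mathcal E_z$ be the event that the algorithm stops within $\tau$ steps, never plays $z$, and returns a policy with $\pi(a\mid s)\le\frac12$. This event has the same probability under $P^0$ and $P^z$. Under $P^z$ it is an error, so its probability is at most $0.1$.

Under $P^0$ the algorithm stops within $\tau$ steps with probability at least $0.9$. Each play at a leaf requires a new departure from $o$, so the expected number of such plays in $\tau$ steps is at most $p\tau$. Averaging over $z$ gives
\[
0.1\ge\frac1{kA}\sum_z\P_{P^0}(\mathcal E_z)\ge\frac{0.9}2-\frac{p\tau}{kA}.
\]
Hence $\tau\ge0.175\,kAD\ge c\,SAD$. \qed

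\end{document}
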